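# Integrality Gap of the Pathcut Formulation for Evasive Flow Capturing on Random Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the strength of the pathcut formulation of Arslan, Jabali, and Laporte for the Evasive Flow Capturing Problem on random networks. The networks are two-way grids with independent road lengths, uniform on $[1,2]$. Each row has one flow, stations have unit cost, an uncaptured flow costs at least one station, and the deviation tolerance is $1+\eta$. The following results hold with high probability. On an $n\times(n+1)$ grid with $n^{-1/6}\le\eta\le\eta_0$, where $\eta_0$ is a small constant, the integrality gap is at least $\eta^{-1/25}$. Branching on station variables with the pathcut bound then needs at least $2^{\lfloor\sqrt\eta\,n\rfloor}$ nodes. On a sufficiently long grid with $h$ rows and $\eta$ a small multiple of $h^{-2}$, the gap is at least $h/2$, while it can never exceed $h$. Any branch-and-cut proof based on this formulation then needs exponentially many pathcut inequalities in $h$. In both settings, a new family of valid inequalities closes the whole gap at the root node.

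*Key words:* evasive flow capturing, integrality gap, branch-and-cut, average-case analysis, first-passage percolation

## 1. Introduction

This paper shows that the pathcut formulation of the Evasive Flow Capturing Problem (EFCP) is far from exact on typical grid networks when drivers accept only small detours. In the EFCP, an authority opens inspection stations on the arcs of a road network. A flow of unlawful vehicles is captured if every route of length at most $\lambda$ times its shortest distance meets a station. The authority pays for the stations and for the damage caused by uncaptured flows.

The problem is due to Marković, Ryzhov, and Schonfeld (2015), whose model lists all tolerable routes in advance. Arslan, Jabali, and Laporte (2018) derived the pathcut model (PM), in which each tolerable route gives one covering inequality, and solved it by branch-and-cut. On real and random networks with $\lambda\le1.2$, their best implementation explored only a few dozen nodes on average, or fewer. It is natural to ask whether ordinary networks and small tolerances make PM strong.

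The lower bounds that we know for such models concern the worst case. Baier et al. (2010) constructed networks on which the covering relaxation of the length-bounded cut problem has a polynomial gap. Lee (2017) proved hardness of approximation under the Unique Games Conjecture. For the related shortest path interdiction problem, covering models have been studied computationally on grids (Israeli and Wood 2002, Croella et al. 2026). Average-case lower bounds for branch-and-bound exist for other problems, such as knapsack (Chvátal 1980). We know of none for the EFCP or for length-bounded cuts.

Shortest paths in random grids are the subject of first-passage percolation. The closest result for our purposes is the attractive geodesics proposition of Dembin, Elboim, and Peled (2024): a shortest path is unlikely to have a disjoint shortest path running beside it for long. Alexander (2020) used a related correlation argument under unproved hypotheses on the model. We adapt the method of Dembin et al. in Section 3.5. Their proposition does not apply directly, because tolerable routes need not be shortest paths. For exactly solvable directed models, Basu et al. (2022) determined the cost of packing many disjoint paths. No such formulas are available for two-way grids.

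Our contributions concern the random instances defined in Section 2, with $\lambda=1+\eta$. Each statement holds with high probability.

- On corridors with $h$ rows and $n+1$ columns, and for $8h^2/n\le\eta\le c_0/h^2$, the optimal cost is $h$ and the linear relaxation has value at most 2 (Theorem 1).
- On square grids, and for $n^{-1/6}\le\eta\le\eta_0$, the gap lies between $\eta^{-1/25}$ and $O(\eta^{-2}\ln^2n)$ (Theorem 2). In particular, no constant bounds the typical gap for all small tolerances.
- On these corridors, branch-and-cut must generate at least $(h/4)e^{h/4}$ pathcut inequalities, whatever its branching and separation rules. On these square grids, branching on station variables with the PM bound needs $2^{\lfloor\sqrt\eta\,n\rfloor}$ nodes (Theorems 3 and 4).
- We introduce band inequalities, which raise the relaxation to the optimal cost in both settings.

Section 2 defines the instances. Section 3 determines their optimal costs and bounds their relaxations. Section 4 treats branch-and-cut, and Section 5 concludes.

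## 2. Formal Problem Definition

The grid $G(h,n)$ has columns $0,\dots,n$ and rows $1,\dots,h$. Adjacent nodes are joined by a *road* $e$, which consists of two opposite arcs of the same length $d_e$. The road lengths are independent and uniform on $[1,2]$. Let $A$ be the arc set. For a path $p$, we write $d(p)$ for its length and $x(p)=\sum_{a\in p}x_a$.

Each row $f$ has a flow from its left end $s_f$ to its right end $t_f$, with shortest distance $\xi_f$. A path from $s_f$ to $t_f$ is *tolerable* if its length is at most $\lambda\xi_f$. The set of these paths is $P_f$, and $A_f$ is the set of arcs lying on some $s_f$–$t_f$ walk within this length. Every station costs 1, and the damage coefficients are arbitrary numbers $c_f\ge1/n$. The model of Arslan, Jabali, and Laporte (2018) is

$$\text{(PM)}\quad\text{minimize}\quad\sum_{a\in A}x_a+\sum_f\sum_{a\in A_f}c_fd_ar^f_a\tag{1}$$

subject to

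$$x(p)+u_f\ge1\qquad\text{for all }f,\ p\in P_f\tag{2}$$

$$r^f\text{ is an }s_f\text{–}t_f\text{ flow of value }u_f\text{ on }A_f\qquad\text{for all }f\tag{3}$$

$$r^f_a\le1-x_a\qquad\text{for all }f,\ a\in A_f\tag{4}$$

$$x\in\{0,1\}^A,\quad u,r\ge0.\tag{5}$$

Constraints (2) are the *pathcut inequalities*. Let $z^*$ be the optimal value and $z^{LP}$ the value of the linear relaxation. The *gap* is $z^*/z^{LP}$. Since $\xi_f\ge n$, every solution of the relaxation has objective value at least

$$x(A)+\sum_fu_f.\tag{6}$$

Hence $z^{LP}\ge1$. Opening stations on the $h$ arcs from column 0 to column 1 gives $z^*\le h$, so the gap is always at most $h$.

A *cover* is a vector $x\in[0,1]^A$ with $x(p)\ge1$ for every tolerable path. Its *weight* is $x(A)$. Together with $u=0$ and $r=0$, a cover solves the relaxation at a cost equal to its weight.

A *traversal* is a path from column 0 to column $n$. The least length of a traversal is $\xi$, so that $n\le\xi\le\xi_f\le2n$. A *band* is a set of consecutive rows, and a *slab* is a set of consecutive columns. The *width* of a slab is its last column index minus its first. A *crossing* of a slab is a path from its first column to its last whose other nodes lie strictly between them. Every traversal contains a crossing of every slab.

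We write $\|v-w\|$ for the $\ell_1$ distance between nodes, $T(v,w)$ for their shortest path distance, and $m(v,w)=\mathbb E\,T(v,w)$. Then $\|v-w\|\le T(v,w)\le2\|v-w\|$, and $m$ satisfies the triangle inequality. "Within distance" always refers to $\|\cdot\|$. The letters $c$ and $C$ denote positive absolute constants. "With high probability" (w.h.p.) means with probability tending to one as $h\to\infty$, uniformly over the stated parameter range.

## 3. Methodology

The gap has two causes. Tolerable routes must share a sparse set of fast roads, so a cover can be cheap. A single station, however, can be bypassed at a small cost in length, so an integer solution cannot be cheap. Section 3.1 treats integer solutions and Section 3.2 collects tools. Section 3.3 treats corridors, and Sections 3.4 to 3.6 treat square grids.

### 3.1. Band Inequalities

For a band $S$, let $A(S)$ be the set of arcs with both ends in $S$. The *band inequality* is

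$$x(A(S))+\sum_{f\in S}u_f\ge|S|.\tag{7}$$

**Proposition 1.** *Suppose that $S$ contains a traversal $p$. Then, for every $f\in S$, it contains an $s_f$–$t_f$ path of length at most $d(p)+8|S|^2$. If $d(p)+8|S|^2\le\lambda\xi_f$ for all $f\in S$, then (7) is valid for PM.*

*Proof.* Consider $s<|S|$ stations on $A(S)$. At least $|S|-s$ rows of $S$ carry no station. Let $f$ be one of them.

Call a column *clean* if it contains no end of an arc of $A(S)$ with a station. At most $2s$ columns are not clean, so the clean columns form at most $2s+1$ maximal intervals. Within each interval, $p$ has a subpath from the first column to the last.

Travel along row $f$. On reaching a clean interval, move vertically to this subpath, follow it, and return vertically to row $f$. This walk meets no station. It uses at most $4s$ roads outside the clean intervals, so its length is at most

$$d(p)+8s+4(2s+1)(|S|-1)\le d(p)+8|S|^2.$$

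Taking $s=0$ proves the first claim. Under the additional hypothesis, the walk contains a tolerable path, and (2) gives $u_f\ge1$. This proves (7) when $s<|S|$, and (7) is immediate otherwise. □

**Remark 1.** If the rows are partitioned into bands for which (7) is valid, then (6) gives $z^*=h$. Adding these inequalities to the relaxation also raises its value to $h$. The hypothesis of Proposition 1 can be checked by shortest path computations.

### 3.2. Duality and Probabilistic Tools

**Lemma 1.** *Let $D$ be a set of arcs, or a set of nodes, that meets every traversal. Suppose that no $k$ traversals that are pairwise disjoint on $D$ have average length at most $L$. Then there are nonnegative weights on $D$, of total less than $k$, that give weight at least one to every traversal of length at most $L$.*

*Proof.* By duality, the least total weight equals the largest fractional packing of these traversals with unit capacities on $D$. A packing of value $k$ gives a flow from column 0 to column $n$ of value $k$ and cost at most $kL$. An integral minimum cost flow then gives $k$ traversals that contradict the hypothesis. □

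Besides the Chernoff–Hoeffding bounds, we use three standard inequalities.

- **Concentration** (Talagrand 1995). Let $X$ be the least length in a fixed family of paths, each with at most $k$ roads. Then $X$ is concave and $\sqrt k$-Lipschitz in the lengths, and $\mathbb P(|X-\mathbb EX|\ge t)\le Ce^{-ct^2/k}$.
- **Harris's inequality** (Harris 1960). For independent variables, an increasing event and a decreasing event are negatively correlated.
- **The BK inequality** (van den Berg and Kesten 1985; see Arratia, Garibaldi, and Hales 2018 for continuous variables). Consider a fixed family of paths. The probability that two road-disjoint members both have length at most $t$ is at most the square of the probability that some member does.

The next lemma says that paths confined to a narrow region have fluctuating lengths. It is a form of the Gaussian shift argument used by Dembin, Elboim, and Peled (2024).

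**Lemma 2.** *There is a constant $c_1\in(0,1]$ such that the following holds for all large $\ell$ and all $1\le W\le\ell$. Let $U$ be a set of at most $400\ell W$ roads. Let $X$ be the least length in a fixed family of paths, each with at most $3\ell$ roads, of which at least $\ell/400$ belong to $U$. With $\Lambda=c_1\sqrt{\ell/W}$,*

$$\mathbb P(t-\Lambda<X\le t)\le1/8\qquad\text{for every }t.$$

*Proof.* Write $d_e=1+\Phi(g_e)$, where the $g_e$ are independent standard normal variables with distribution function $\Phi$. Every path of the family starts within distance $3\ell$ of $U$, so there are at most $100^\ell$ paths when $\ell$ is large. A given path has at least $\ell/800$ roads with $|g_e|>b$ with probability at most $8^\ell\,\mathbb P(|g_e|>b)^{\ell/800}$. For a large constant $b$, it follows that with probability at least $15/16$, every path has at least $\ell/800$ roads in $U$ with $|g_e|\le b$.

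Subtract $s=1/(160\sqrt{\ell W})$ from $g_e$ for each $e\in U$. On the event just described, every path becomes shorter by at least $(\ell/800)\,s\,\Phi'(b+1)$. Define $c_1$ so that this quantity equals $\Lambda$. The shift has Euclidean norm at most $1/8$, so it changes the law of $g$ by less than $1/16$ in total variation. Therefore $\mathbb P(X\le t-\Lambda)\ge\mathbb P(X\le t)-1/8$. □

We also need to count nearly shortest paths. The argument combines the conditioning used in isolation lemmas (Mulmuley, Vazirani, and Vazirani 1987) with a lemma of Pajor (1985). A family *shatters* a set $I$ if every subset of $I$ is the intersection of $I$ with a member. Pajor's lemma states that a finite family shatters at least as many sets as it has members.

**Lemma 3.** *Consider a fixed family of subsets of a set of $k$ roads. The expected number of members whose length is within $\Delta$ of the minimum is at most $\exp(4\sqrt{k\Delta})$.*

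*Proof.* Fix a set $I$ of $j$ roads and all lengths outside $I$. Suppose that the nearly minimal members shatter $I$ for two choices $d$ and $d'$ of the lengths on $I$. For $K\subseteq I$, let $\alpha_K$ be the least length outside $I$ of a member whose intersection with $I$ is $K$. The numbers $\alpha_K+d(K)$ all lie in one interval of length $\Delta$, and the same is true for $d'$.

Take $K=\{e\in I:d_e>d'_e\}$. The quantity

$$\alpha_K+d(K)-\alpha_{I\setminus K}-d(I\setminus K)$$

lies in $[-\Delta,\Delta]$, as does its counterpart for $d'$. Their difference is $\|d-d'\|_1$, which is therefore at most $2\Delta$.

Thus $I$ is shattered with probability at most $(4\Delta)^j/j!$, the volume of an $\ell_1$ ball of radius $2\Delta$. By Pajor's lemma, the expected number of members is at most $\sum_j(4k\Delta)^j/(j!)^2\le\exp(4\sqrt{k\Delta})$. □

### 3.3. Long Corridors

**Theorem 1.** *There is a constant $c_0>0$ such that, if $8h^2/n\le\eta\le c_0/h^2$, then $z^*=h$ and w.h.p. there is a cover of weight at most 2. The gap is then at least $h/2$, and one band inequality closes it.*

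*Proof.* We have $\xi+8h^2\le\xi_f+\eta n\le\lambda\xi_f$. Proposition 1 therefore applies to the band of all rows, and Remark 1 gives the statements about $z^*$ and the band inequality.

Let $\ell=\lceil(200/c_1)^2h^3\rceil$, so that $\Lambda=c_1\sqrt{\ell/h}\ge200h$. Choose $c_0$ so that $\eta\ell<h$. Divide the grid into $J=\lfloor n/\ell\rfloor$ slabs of width $\ell$ and possibly one narrower slab, with consecutive slabs sharing a column. The hypothesis on $n$ implies $J\to\infty$.

Let $X_j$ be the least crossing length of slab $j$. In a full slab, it is attained by a crossing with at most $2\ell$ roads, so Lemma 2 applies with $W=h$. Let $t$ be the median of $X_j$. Call a full slab *decisive* if $X_j\le t-\Lambda$ and no two road-disjoint crossings both have length at most $t$. By Lemma 2 and the BK inequality, this has probability at least $3/8-1/4=1/8$. These events are independent, so w.h.p. at least $J/10$ slabs are decisive.

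Let $X=\sum_jX_j$, summed over all slabs. In a decisive slab, two road-disjoint crossings have total length at least $2X_j+\Lambda$. Hence two road-disjoint traversals have average length at least $X+10hJ$. The same holds for arc-disjoint traversals, because cancelling opposite arcs only shortens the pair.

On the other hand, joining shortest crossings by vertical moves gives $\xi_f\le X+2h(J+2)\le X+6hJ$. Moreover, $\eta\xi_f\le2\eta n\le4\eta\ell J<4hJ$. Thus $\lambda\xi_f<X+10hJ$ for every $f$. Apply Lemma 1 with $D=A$, $k=2$ and $L=\max_f\lambda\xi_f$, and truncate the weights at one. □

### 3.4. The Optimal Cost on Square Grids

For the rest of Section 3, let $h=n$ and $n^{-1/6}\le\eta\le\eta_0$, where $\eta_0$ is a sufficiently small absolute constant. The following proof uses a reflection argument familiar from first-passage percolation (see Kesten 1993).

**Proposition 2.** *W.h.p., the rows can be partitioned into bands satisfying the hypothesis of Proposition 1. Moreover, $z^*=n$, $z^{LP}\ge c\eta^2n/\ln^2n$, and*

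$$\lambda\xi_f\le\xi+3\eta n\qquad\text{for all }f.\tag{8}$$

*Proof.* Let $k=\lceil256\eta^{-2}\ln^2n\rceil$, and extend the independent road lengths to $\mathbb Z^2$. For a node $v$ and an integer $|y|\le k$, let $X(v,y)$ be the least length of a path from $v$ to $v+(k,y)$ that stays within the columns from that of $v$ to that of $v+(k,y)$. Such a shortest path has at most $4k$ roads. By concentration and a union bound, w.h.p.

$$|X(v,y)-\mathbb EX(v,y)|\le\sqrt k\ln n$$

for all $v$ in the grid and all $|y|\le k$.

Let $\tau=\min_{|y|\le k}\mathbb EX(v,y)\le2k$. This number does not depend on $v$. By reflection, it is attained at some pair $y^*,-y^*$. A crossing of a slab of width $k$ with vertical displacement above $k$ has length at least $2k$. Therefore every such crossing, whatever its displacement, has length at least $\tau-\sqrt k\ln n$, and

$$\xi\ge\lfloor n/k\rfloor(\tau-\sqrt k\ln n).$$

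Partition the rows into $\lfloor n/(9k)\rfloor$ bands, each with between $9k$ and $18k$ rows. In a band $S$, start at the left end of a middle row. Concatenate $\lfloor n/k\rfloor$ of the above shortest paths, with displacements alternately $y^*$ and $-y^*$, and finish horizontally. Each piece has length at most $3k$ and starts within $k$ rows of the middle row, so the walk stays in $S$. It contains a traversal $p$ with

$$d(p)\le\xi+2n\ln n/\sqrt k+2k\le\xi+\eta n/8+2k.$$

We have $k^2=O(n^{2/3}\ln^4n)$ and $\eta n\ge n^{5/6}$. For large $n$, it follows that

$$d(p)+8|S|^2\le\xi+\eta n/4\le\lambda\xi_f.$$

Proposition 1 and Remark 1 give $z^*=n$. They also give $\xi_f\le\xi+\eta n/4$, which implies (8) because $\xi_f\le2n$. Finally, each band contains a tolerable path of one of its flows. Summing (2) over these paths and using (6) gives $z^{LP}\ge\lfloor n/(9k)\rfloor$. □

### 3.5. Packing Nearly Shortest Paths

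On a square grid, routes are no longer confined to a fixed narrow region. We show that a dense packing would confine them to one another's neighborhoods, and that this is unlikely. Set

$$W=\lfloor\eta^{-1/12}\rfloor,\quad\kappa=\lceil\ln W\rceil,\quad\ell=W^3\kappa,\quad M=W\kappa^3,\quad B=(M+1)\ell,$$

$$R=W^{3/2}\kappa^2,\quad\Lambda=c_1W\sqrt\kappa,\quad\theta=W^{-1/2}\kappa^{-2},\quad\Delta=W^{-7}\kappa^{-8}.$$

The choice of $\eta_0$ makes $W$ as large as needed. Note that $B\le2W^4\kappa^4$ and $W\le n^{1/72}$.

The *excess* of a path is its length minus the shortest path distance between its ends. A path is *taut* if it has between $B$ and $30B$ roads and excess at most $\Delta$. Every subpath of a taut path has excess at most $\Delta\le1$. Consequently,

$$\text{a subpath from }v\text{ to }w\text{ has at most }2\|v-w\|+1\text{ roads.}\tag{9}$$

A *segment* of a path $\gamma$ is a subpath $\sigma$ with $\ell$ roads. Let $U(\sigma)$ be the set of roads with both ends within distance $3W$ of $\sigma$. This set is covered by $2\ell/W$ balls of radius $4W$, so $|U(\sigma)|\le400\ell W$. A *companion* of $\sigma$ is a path that

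- shares no road with $\gamma$;
- starts and ends within distance $2W$ of the corresponding ends of $\sigma$; and
- has at most $3\ell$ roads, of which at least $\ell/400$ belong to $U(\sigma)$.

The segment $\sigma$ is *isolated* if it has no companion of length at most $d(\sigma)+9W$. A node is *bad* if some taut path starting there has fewer than $\theta M\ell$ isolated segments.

The next proof follows the scheme of Dembin, Elboim, and Peled (2024): condition on a path, show that its surroundings are often slow, and apply Harris's inequality. Their sum over possible shortest paths has total probability one. Lemma 3 controls the corresponding sum over taut paths.

**Lemma 4.** *Each node is bad with probability at most $1/W$.*

*Proof.* Fix a node $v$. Let $\mathcal E$ be the event that all nodes $q,q'$ within distance $30B$ of $v$ satisfy

$$|T(q,q')-m(q,q')|\le MW-1,$$

and also $|T(q,q')-m(q,q')|\le R$ whenever $\|q-q'\|\le\ell$. Since $(MW)^2/B\ge\kappa^2/2$ and $R^2/\ell=\kappa^3$, concentration gives

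$$\mathbb P(\mathcal E^c)\le CB^4e^{-c\kappa^2}\le1/(2W).$$

Given a path $\gamma$ and an offset $o\in\{0,\dots,\ell-1\}$, let $\sigma_1,\dots,\sigma_M$ be the consecutive segments that follow its first $o$ roads. Let $\sigma_i$ run from $v_{i-1}$ to $v_i$, and put $m_i=m(v_{i-1},v_i)$. If $v$ is bad, then for some taut $\gamma$ starting at $v$ and some offset, fewer than $\theta M$ of these segments are isolated. On $\mathcal E$, every taut path starting at $v$ satisfies

$$d(\sigma_i)\ge m_i-R\quad\text{for all }i,\qquad\sum_id(\sigma_i)\le\sum_im_i+MW.\tag{10}$$

The second inequality follows from $\sum_id(\sigma_i)\le T(v_0,v_M)+1$ and the triangle inequality for $m$.

*Step 1: many segments are isolated in expectation.* Fix an offset and a path $\gamma$ from $v$ that has between $B$ and $30B$ roads and satisfies (9). Condition on lengths of its roads that satisfy (10). Let $X_i$ be the least length of a companion of $\sigma_i$, or $\infty$ if there is none. Put

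$$t_i=d(\sigma_i)+9W,\qquad p_i=\mathbb P(X_i>t_i),\qquad Y_i=\min\{X_i,m_i+R\}.$$

The conditioning does not change the law of $X_i$, since companions avoid the roads of $\gamma$. In the unconditioned grid, $X_i\ge T(v_{i-1},v_i)-8W$. Concentration also gives $\mathbb E\,(T(v_{i-1},v_i)-m_i-R)_+\le1$. Hence

$$\mathbb EY_i\ge m_i-9W.$$

By (10), $Y_i-t_i\le2R$. This difference is positive only if $X_i>t_i$. By Lemma 2, it is at most $-\Lambda$ with probability at least $7/8-p_i$. Since $\Lambda\le R$,

$$\mathbb EY_i-t_i\le2Rp_i-\Lambda(7/8-p_i)\le3Rp_i-7\Lambda/8.$$

Summing the two bounds over $i$ and using (10) yields

$$3R\sum_ip_i\ge M(7\Lambda/8-19W)\ge M\Lambda/2.$$

Since $\Lambda/R=c_1\sqrt\kappa\,\theta$, we obtain $\sum_ip_i\ge34\theta M$ for large $W$.

*Step 2: a tail bound.* The variable $X_i$ depends only on roads within distance $4\ell$ of $v_{i-1}$. By (9), these regions are disjoint for indices that differ by at least 17. Some residue class modulo 17 therefore gives independent events whose probabilities sum to at least $2\theta M$. By Chernoff's bound, fewer than $\theta M$ of the segments are isolated with conditional probability at most

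$$e^{-\theta M/4}=e^{-\kappa\sqrt W/4}.$$

*Step 3: summing over paths.* With the lengths on $\gamma$ fixed, being taut is an increasing event in the other lengths, and having fewer than $\theta M$ isolated segments is a decreasing event. Apply Harris's inequality and integrate over the lengths on $\gamma$. The probability that $\gamma$ is taut, satisfies (10), and has fewer than $\theta M$ isolated segments among the $\sigma_i$ is at most

$$e^{-\kappa\sqrt W/4}\,\mathbb P(\gamma\text{ is taut}).$$

For a fixed last node $w$, the $v$–$w$ paths with at most $30B$ roads use $O(B^2)$ roads in total. By Lemma 3, the expected number of taut ones is at most $e^{CB\sqrt\Delta}\le e^{2C\sqrt W}$. There are $O(\ell B^2)$ choices of $w$ and the offset. Thus

$$\mathbb P(\mathcal E\text{ holds and }v\text{ is bad})\le C\ell B^2e^{2C\sqrt W-\kappa\sqrt W/4}\le1/(2W).\qquad\square$$

**Lemma 5.** *W.h.p., no slab of width $B$ has more than $K_0=200n/(\theta W)$ node-disjoint taut crossings.*

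*Proof.* Whether a node is bad depends only on roads within distance $60B$ of it. Split each column according to the row index modulo $121B$, and apply Hoeffding's inequality to each class. By Lemma 4, the probability that some column has more than $2n/W$ bad nodes is at most $CnB\exp(-cn/(BW^2))$, which tends to zero. Assume that no column does. The rest of the proof is deterministic.

Let $\gamma^1,\dots,\gamma^K$ be node-disjoint taut crossings of a slab, ordered by the rows of their first nodes. Partition the nodes of the slab into $W\times W$ *cells*, truncated at the top and right boundaries. There are at most $4nB/W^2$ cells. By (9), a taut path has at most $4W$ nodes in any cell.

Call a node of $\gamma^k$ *exposed* if $k=K$ or if its cell contains no node of $\gamma^{k+1}$. By planarity, $\gamma^{k+1}$ separates $\gamma^k$ from all later crossings within the slab. Since cells are connected, only the last crossing that meets a cell can have exposed nodes there. The total number $E$ of exposed nodes is therefore at most $16nB/W$.

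Each node is an end of at most two segments and belongs to at most $\ell+1$ segments. Hence at most $6E$ segments have an exposed end or more than $\ell/2$ exposed nodes. We claim that no other segment is isolated.

Let $\sigma\subseteq\gamma^k$ be any other segment, with ends $v$ and $w$. Choose nodes $v'$ and $w'$ of $\gamma^{k+1}$ in the same cells as $v$ and $w$. Let $\sigma'$ be the part of $\gamma^{k+1}$ between them, oriented from $v'$ to $w'$. Then

$$d(\sigma')\le T(v',w')+1\le d(\sigma)+9W\le3\ell.$$

To prove the claim, it remains to find $\ell/400$ roads of $\sigma'$ in $U(\sigma)$.

At least $\ell/4$ nodes $q$ of $\sigma$ are not exposed and lie at least $20W$ roads from both ends. For such a node, choose $q'\in\gamma^{k+1}$ in the same cell. We have $T(v,w)\ge T(v,q)+20W-1$. Replacing two nodes by their primed counterparts changes $T$ by at most $8W$, so

$$T(v',w')\ge T(v',q')+4W-1>T(v',q')+1.$$

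Since $\gamma^{k+1}$ is taut, $w'$ cannot lie between $v'$ and $q'$ on it. By symmetry, $v'$ cannot lie between $q'$ and $w'$. Thus $q'$ lies on $\sigma'$.

It follows that $\sigma'$ meets at least $\ell/(16W)>2W$ cells that also meet $\sigma$. For each of these cells, choose $W$ consecutive roads of $\sigma'$ that start or end in the cell. These roads belong to $U(\sigma)$, and each road is chosen for at most nine cells. Hence $\sigma'$ has at least $\ell/144$ roads in $U(\sigma)$, which proves the claim.

At least $K-2n/W$ crossings start at nodes that are not bad. Counting their isolated segments gives

$$(K-2n/W)\,\theta M\ell\le6E\le96nB/W.$$

Since $M\ell\ge B/2$, we obtain $K\le K_0$. □

### 3.6. The Gap on Square Grids

We construct cheap covers that avoid any small prescribed set of arcs. This stronger property is needed in Section 4.

**Theorem 2.** *There is a constant $\eta_0>0$ such that the following holds w.h.p. when $h=n$ and $n^{-1/6}\le\eta\le\eta_0$. For every set $Z$ of at most $\sqrt\eta\,n$ arcs, some cover of weight at most $\eta^{1/25}n$ vanishes on $Z$. Furthermore, $z^*=n$,*

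$$\eta^{-1/25}\le z^*/z^{LP}\le C\eta^{-2}\ln^2n,$$

*and at most $n$ band inequalities close the gap.*

*Proof.* Assume the conclusions of Proposition 2 and Lemma 5. By Proposition 2 and Remark 1, only the covers remain to be constructed.

Take $J=\lfloor n/B\rfloor$ consecutive slabs of width $B$, with consecutive slabs sharing a column. Then $n\le2JB$. For small $\eta_0$, we also have $|Z|\le n/(16B)\le J/8$. Call a slab *free* if it contains no end of an arc of $Z$. Each arc meets at most two slabs, so at least $3J/4$ slabs are free. Let $D$ be the set of their nodes.

Consider $k$ traversals that are pairwise disjoint on $D$ and have average length at most $\xi+3\eta n\le3n$. Select a crossing of each slab from each traversal. At most $3nk/(30B)\le kJ/5$ of these crossings have more than $30B$ roads.

Replacing the selected crossings of a traversal $p$ by shortest paths gives a walk from column 0 to column $n$. Their excesses therefore sum to at most $d(p)-\xi$. The number of selected crossings with excess above $\Delta$ is consequently at most

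$$3\eta nk/\Delta\le(6\eta B/\Delta)\,kJ\le kJ/5,$$

where we used $\eta B/\Delta\le2\kappa^{12}/W$.

Thus at most $2kJ/5$ selected crossings are not taut. Some free slab contains at most $8k/15$ of these, and hence at least $7k/15$ node-disjoint taut crossings. Lemma 5 gives $k<3K_0$.

Apply Lemma 1 with $L=\xi+3\eta n$ and $k=\lceil3K_0\rceil$. It gives node weights $y$ on $D$, which we extend by zero. Define

$$x_{(v,w)}=\min\{1,y_v+y_w\}.$$

By (8), $x$ is a cover, and it vanishes on $Z$. Each node is incident to at most eight arcs, so the weight of $x$ is at most

$$8\lceil3K_0\rceil\le Cn\kappa^2/\sqrt W.$$

Since $W=\lfloor\eta^{-1/12}\rfloor$, this is at most $\eta^{1/25}n$ when $\eta_0$ is small enough. □

## 4. Consequences for Branch-and-Cut

A branch-and-cut algorithm for PM generates a subset of the inequalities (2). Call the integer program formed by this subset together with (1) and (3)–(5) the *restricted program*. Branching, and general-purpose cuts derived from the generated rows, cannot prove a lower bound above its optimal value.

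**Theorem 3.** *Let $z=2$ under the hypotheses of Theorem 1, and let $z=\eta^{1/25}n$ under those of Theorem 2. W.h.p., every restricted program with fewer than*

$$\frac h4\exp\Big(\frac h{2z}\Big)$$

*pathcut inequalities has optimal value below $3z^*/4$.*

*Proof.* We use standard randomized rounding. Take a cover $x$ of weight at most $z$, and put $t=h/(2z)$. Open a station on each arc $a$ independently with probability $1-e^{-tx_a}$. The expected number of stations is at most $h/2$, and each tolerable path is missed with probability at most $e^{-t}$.

For each generated inequality whose path is missed, open one more station on that path. With $u=0$ and $r=0$, this solves the restricted program. Its expected cost is less than $h/2+h/4=3z^*/4$. □

The bound holds even if the algorithm chooses the best possible inequalities. For corridors with $n=\Theta(h^4)$, it is $\exp(\Omega(|A|^{1/5}))$. For square grids with $\eta=n^{-1/6}$, it is $\exp(\Omega(n^{1/150}))$. For a fixed small tolerance on square grids, the obstacle is the size of the search tree.

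**Theorem 4.** *Under the hypotheses of Theorem 2, the following holds w.h.p. Every branch-and-bound tree that solves PM by branching on the variables $x_a$, and that bounds each node by the linear relaxation with all inequalities (2), has at least $2^{\lfloor\sqrt\eta\,n\rfloor}$ nodes.*

*Proof.* Consider a node of depth at most $\sqrt\eta\,n$, and let $Z$ be the set of arcs fixed to zero there. Take the cover given by Theorem 2 and raise it to one on the arcs fixed to one. This solves the relaxation of the node at cost at most $(\eta^{1/25}+\sqrt\eta)n\le n/2$, for small $\eta_0$. Since $z^*=n$, the node cannot be pruned and must have two children. □

## 5. Conclusions

On two-way grids with uniform random lengths and one flow per row, the pathcut formulation has a large gap throughout the tolerance ranges of Theorems 1 and 2. On corridors, the gap is within a factor of two of the largest possible. On square grids, it is at least a fixed power of $1/(\lambda-1)$. Better separation of pathcut inequalities cannot remove these gaps, whereas band inequalities close them at the root node. The difficulty of these instances therefore comes from the formulation.

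The results are asymptotic. The constants $c_0$ and $\eta_0$ are very small, so the theorems make no prediction for the networks and tolerances tested by Arslan, Jabali, and Laporte (2018). The exponent $1/25$ is not claimed to be sharp. It remains to determine the exact growth of the gap on square grids, and to find effective separation routines for inequalities such as (7) on general road networks.
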